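# Width Independent Lipschitz Bounds for Deep Neural Networks without Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Evangelidis and Krahmer (2026) showed that the local Lipschitz constant of a deep network with a smooth activation stays bounded as the width grows, at random initialization and throughout lazy training. Their proof combines Dudley's entropy integral with a separate perturbation analysis of the Jacobian. We give a much shorter proof by a different route. We compare the trained network directly with the linear network built from the initial weights. A single recursion, based on Hölder's inequality in $\ell_4$, bounds the Lipschitz constant of the difference, and randomness is needed only to bound norms of matrices. The argument recovers both theorems at full strength, with explicit constants, and removes one term from the lazy training bound.

## 1. Introduction

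The Lipschitz constant of a neural network limits how much an input perturbation can change its prediction. Since modern networks are heavily overparameterized, it matters whether this constant grows with the width $m$. For a network with hidden weights of variance $1/m$ and output weights of variance one, multiplying the spectral norms of the layers gives a bound of order $\sqrt m$.

Evangelidis and Krahmer (2026) removed this factor for smooth activations on bounded input sets. They condition on the hidden layers and bound the Jacobian norm by the supremum of a Gaussian process, which they control by chaining. They then estimate how the Jacobian changes when the weights move.

Neither step is needed. The hidden layers stay within Lipschitz distance $\mathcal O(m^{-1/2})$ of a *linear* map, and this is exactly enough to absorb the norm of the output layer.

### 1.1. Contribution

Our aim is a simpler proof of Theorems 4.1 and 4.2 of (Evangelidis & Krahmer, 2026).

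1. We prove an elementary inequality for the effect of one activation on the distance to a linear map (Lemma C.1). Iterating it treats initialization and lazy training together.
2. We deduce both theorems with their original dependence on all parameters and their original probability guarantees. The lazy training term no longer depends on the smoothness of the activation or on the size of the input set.

**Comparison to the existing proof:** We know of no earlier proof besides the original one. Table 1 compares the two. The three textbook facts that we cite are all used in the original proof as well.

*Table 1.* Ingredients of the two proofs.

| | (Evangelidis & Krahmer, 2026) | This paper |
|---|---|---|
| Uniformity over inputs | Gaussian process, metric entropy, Dudley's integral | Hölder's inequality |
| Inductions over layers | Three | One |
| Lazy training | Separate Jacobian perturbation analysis | One more term in the same recursion |
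| Auxiliary results | Twelve lemmas, one proposition | Three lemmas, one proposition |

### 1.2. Organization

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the theorems, Section 5 explains the argument, and Section 6 concludes. Appendix A lists the cited facts. Appendices B–D contain the complete proofs.

## 2. Related Work

**Lipschitz bounds for random networks:** The theorems proved here are due to Evangelidis and Krahmer (2026). From their paper we also keep the device of bounding each spectral norm to accuracy $\mathcal O(1/L)$, so that a product over $L$ layers is at most $e\,2^L$. Their chaining argument adapts that of (Geuchen et al., 2025) for ReLU networks. The sharp ReLU bounds of (Dirksen et al., 2025) also use Dudley's inequality. Under a different scaling, Hanin (2021, Proposition 2.2) gives a Lipschitz bound on compact sets that is uniform in the width, with an unspecified constant. Dick et al. (2026) obtain depth independent bounds for wide tanh networks. Their output weights have variance of order $1/m$, so the factor $\sqrt m$ at issue here does not arise.

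**Comparison with linear models:** Treating a smooth activation as linear near zero is a familiar heuristic in the design of initializations (Glorot & Bengio, 2010). Das et al. (2019) study the correlation between a random network and the linear network with the same weights. Hu et al. (2020) show that, early in training, a two-layer network is close to a linear model on average over high-dimensional data. We need a comparison in the Lipschitz seminorm, uniformly over inputs and weight perturbations. Our bound on $\ell_2\to\ell_4$ norms (Lemma D.1) is classical: it is the net argument from Milman's proof of Dvoretzky's theorem (Milman, 1971; Figiel et al., 1977).

## 3. Preliminaries and Overview

### 3.1. Notation and Definitions

We write $[L]=\{1,\dots,L\}$, and $\odot$ for the entrywise product. For a matrix $A$, let $\|A\|_{2\to p}:=\max_{\|\mathbf y\|_2=1}\|A\mathbf y\|_p$ and $\|A\|:=\|A\|_{2\to2}$. We identify a matrix with its linear map. The local Lipschitz constant of a map $F$ on $\mathcal X\subset\mathbb R^d$ is

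$$
\operatorname{Lip}(F,\mathcal X):=\sup_{\mathbf x\ne\mathbf y\in\mathcal X}\frac{\|F(\mathbf x)-F(\mathbf y)\|_2}{\|\mathbf x-\mathbf y\|_2}.
$$

Let $\mathcal B\subset\mathbb R^d$ be the closed Euclidean ball of radius $\Lambda>0$ about the origin, and put $\operatorname{Lip}(F):=\operatorname{Lip}(F,\mathcal B)$. This is a seminorm. If $F$ is continuously differentiable with Jacobian $J_F$, then $\operatorname{Lip}(F)=\max_{\mathbf x\in\mathcal B}\|J_F(\mathbf x)\|$.

### 3.2. Network Architecture and Assumptions

The setting is that of (Evangelidis & Krahmer, 2026), whose $d_{\rm in},d_{\rm out},\beta_\phi$ we shorten to $d,k,\beta$. Given $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_L\in\mathbb R^{m\times m}$ and $W_{L+1}\in\mathbb R^{k\times m}$, the network $f$ is defined by

$$
h_0(\mathbf x)=\mathbf x,\qquad h_\ell=\phi(W_\ell h_{\ell-1})\quad(\ell\in[L]),\qquad f=Gh_L,\quad G:=\sqrt m\,W_{L+1}, \tag{1}
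$$

where $\phi$ acts entrywise.

**Assumption 3.1.** (Activation function) We have $\phi(0)=0$, the function $\phi$ is $1$-Lipschitz, and $\phi'$ is $\beta$-Lipschitz.

**Assumption 3.2.** (Random initialization) The entries of $W_1,\dots,W_{L+1}$ are independent $\mathcal N(0,1/m)$ variables.

**Assumption 3.3.** (Input set) The set $\mathcal X$ is contained in $\mathcal B$.

By the last assumption, it suffices to bound Lipschitz constants on $\mathcal B$.

### 3.3. Lazy Training & the Naive Lipschitz Bound

**Definition 3.4.** For $R\ge0$, put $r:=R/\sqrt m$. The class $\mathcal F(R)$ consists of the networks $\tilde f$ of the form (1) whose weights satisfy $\|\widetilde W_\ell-W_\ell\|\le r$ for all $\ell\in[L+1]$.

We write $\tilde h_\ell$ and $\widetilde G$ for the hidden layers and the output matrix of $\tilde f$. Thus $\|\widetilde G-G\|\le R$, and $\mathcal F(0)=\{f\}$. Since $\phi$ is $1$-Lipschitz, we have the naive bound

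$$
\operatorname{Lip}(\tilde f)\le(\|G\|+R)\prod_{\ell=1}^L(\|W_\ell\|+r). \tag{2}
$$

## 4. Main Results

### 4.1. Lipschitz Constant Bound at Initialization

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold, let $m\ge\max\{4,\,d,\,4L^2\log m\}$, and let $u\ge0$. With probability at least*

$$
p_u:=\big(1-2e^{-u^2}\big)\big(1-4e^{-cm/L^2}\big)^L,
$$

*we have*

$$
\operatorname{Lip}(f,\mathcal X)\le K_{\rm init}:=C\,2^L\Big[\big(e\,2^L\beta\Lambda+1\big)\big(\sqrt d+u\big)+\sqrt k\Big].
$$

*One may take $C=6000e$ and $c=1/4$.*

### 4.2. Lipschitz Constant Bound During Lazy Training

**Theorem 4.2.** *In the setting of Theorem 4.1, assume also that $m\ge k$. With probability at least $p_u$, simultaneously for all $R>0$,*

$$
\sup_{\tilde f\in\mathcal F(R)}\operatorname{Lip}(\tilde f,\mathcal X)\le K_{\rm init}+(3L+1)\,Q\,R,
\qquad Q:=\max\Big\{\Big(\frac{2R}{\sqrt m}\Big)^L,\ e\,4^L\Big\}. \tag{3}
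$$

*Remark 4.3.* These statements contain Theorems 4.1 and 4.2 of (Evangelidis & Krahmer, 2026). The width conditions are theirs, with the constants made explicit, and $K_{\rm init}$ is their Equation (12). Their lazy training bound is $K_{\rm init}+C_{\rm per}R$, where their Equation (13) reads, in our notation,

$$
C_{\rm per}=6L\beta\Lambda\,Q^2+(3L+1)\,Q.
$$

So (3) shows that the first summand can be dropped. Their probability bound is $p_u$ at initialization and slightly less than $p_u$ during lazy training.

## 5. Key Ideas and Proof Ingredients

### 5.1. The Linear Network

Let $\alpha:=\phi'(0)\in[-1,1]$, with the convention $\alpha^0=1$. Put

$$
P_0:=I_d,\qquad P_\ell:=W_\ell\cdots W_1,\qquad M:=\alpha^LGP_L .
$$

Replacing $\phi(t)$ by $\alpha t$ turns $h_\ell$ into $\alpha^\ell P_\ell$ and $f$ into $M$.

To see why this replacement costs little, consider the first layer. Its derivative at $\mathbf x$ in a unit direction $\mathbf y$ differs from $\alpha W_1\mathbf y$ by

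$$
\big\|(\phi'(W_1\mathbf x)-\alpha)\odot W_1\mathbf y\big\|_2\le\beta\,\|W_1\mathbf x\|_4\,\|W_1\mathbf y\|_4 .
$$

For fixed $d$, all vectors in the range of $W_1$ are spread over the $m$ coordinates, so each $\ell_4$ norm is $\mathcal O(m^{-1/4})$. Their product cancels the factor $\sqrt m$ of the output layer. Pairing $\ell_\infty$ with $\ell_2$ instead would lose a factor $\sqrt{\log m}$.

Accordingly, set

$$
w:=\sqrt d+u,\qquad \eta:=\frac{5\,(2m^{1/4}+w)}{\sqrt m},
$$

and let $\mathcal E$ be the event that, for all $\ell\in[L]$,

$$
\|W_\ell\|\le2+\tfrac1L,\qquad \|G\|\le2\sqrt m+\sqrt k, \tag{4}
$$

$$
\|P_\ell\|_{2\to4}\le\eta\,\|P_{\ell-1}\|,\qquad \|GP_L\|\le5\,(w+\sqrt k)\,\|P_L\|. \tag{5}
$$

This event does not involve the activation, the inputs or $R$. Lemma B.1 shows that it has probability at least $p_u$. The rest of the proof is deterministic.

### 5.2. Controlling the Distance to the Linear Network

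In deeper layers, the pre-activation $F$ is only close to a linear map $A$. Lemma C.1 shows that an $\ell_4$ bound for $A$ alone is still enough:

$$
\sqrt{\operatorname{Lip}(\phi\circ F-\alpha A)}\le\sqrt{\operatorname{Lip}(F-A)}+\sqrt{\beta\Lambda}\;\|A\|_{2\to4}.
$$

The difference $F-A$ may come from earlier activations or from a change of the weights. Iterating the inequality therefore covers lazy training as well.

**Proposition 5.1.** *Let Assumption 3.1 hold, and let $k\le m$ and $0\le R\le\sqrt m/L$. On $\mathcal E$, every $\tilde f\in\mathcal F(R)$ satisfies*

$$
\operatorname{Lip}(\tilde f-M)\le3000\,e^2\,4^L\beta\Lambda\Big(1+\frac{w^2}{\sqrt m}\Big)+(3L^2+1)\,e\,2^LR. \tag{6}
$$

If $R\le\sqrt m/L$ and $w+\sqrt k\le\sqrt m$, adding $\|M\|$ to (6) gives the theorems. Otherwise the naive bound (2) already gives them.

## 6. Concluding Remarks

Width independence holds because every network in the lazy class lies within a bounded Lipschitz distance of one linear map. Proposition 5.1 also gives more than the theorems require. It bounds $\big|\operatorname{Lip}(\tilde f)-\|M\|\big|$, and its right-hand side is bounded independently of both dimensions once $m\ge w^4$.

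The dependence on depth remains exponential. Our argument also uses the randomness of the hidden layers through (5), whereas the original chaining step applies to any fixed hidden weights of bounded norm. Chaining may therefore still be preferable outside the setting of these theorems.

## Impact Statement

This paper simplifies the proof of a theoretical result. We foresee no direct societal consequences.

## A. Gaussian Matrices and Nets

We use the following three facts without proof. In the first two, $t\ge0$ is arbitrary.

**Fact A.1.** (Theorem II.13 in (Davidson & Szarek, 2001)) *If $\Gamma\in\mathbb R^{n\times n'}$ has independent $\mathcal N(0,1)$ entries, then $\mathbb P\big(\|\Gamma\|>\sqrt n+\sqrt{n'}+t\big)\le e^{-t^2/2}$.*

**Fact A.2.** (Theorem 5.6 in (Boucheron et al., 2013)) *If $\mathbf g\sim\mathcal N(0,I_n)$ and $\psi:\mathbb R^n\to\mathbb R$ is $1$-Lipschitz for the Euclidean norm, then $\mathbb P\big(\psi(\mathbf g)>\mathbb E\psi(\mathbf g)+t\big)\le e^{-t^2/2}$.*

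**Fact A.3.** (Corollary 4.2.13 in (Vershynin, 2018)) *There is a set of at most $5^d$ unit vectors in $\mathbb R^d$ such that every unit vector is within Euclidean distance $1/2$ of one of them.*

## B. Establishing the Lipschitz Bounds

Throughout this appendix, $s:=2+2/L$. Thus $s\ge2$ and $s^L\le e\,2^L$.

### B.1. The Probability of the Event $\mathcal E$

**Lemma B.1.** *Under the hypotheses of Theorem 4.1, $\mathbb P(\mathcal E)\ge p_u$.*

*Proof.* Put $a:=e^{-u^2}$ and $b:=e^{-m/(4L^2)}$. The width condition gives $L\le\sqrt m/2$ and $b\le1/m\le1/4$.

Apply Fact A.1 with $t=\sqrt m/L$ to each matrix $\sqrt m\,W_\ell$, $\ell\in[L+1]$. Since $d\le m$, the bounds (4) fail with total probability at most $(L+1)b^2\le b$.

Next apply Lemma D.1 to each pair $(\sqrt m\,W_\ell,P_{\ell-1})$, $\ell\in[L]$, with $p=4$ and $v=u+m^{1/4}$. Apply it also to $(G,P_L)$ with $p=2$ and $v=u$. The bounds (5) then fail with total probability at most $\frac12Le^{-\sqrt m}a+\frac12a\le a$.

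Hence $\mathbb P(\mathcal E)\ge1-a-b\ge\min\{1-2a,\,1-2b\}$. If $a\le1/2$, this is at least $(1-2a)(1-4b)^L=p_u$. If $a>1/2$, then $p_u\le0$. $\square$

### B.2. Proof of Proposition 5.1

Since $r\le1/L$, the bounds (4) give $\|W_\ell\|,\|\widetilde W_\ell\|\le s$ for $\ell\in[L]$. Define

$$
\delta_\ell:=\sqrt{\operatorname{Lip}(\tilde h_\ell-\alpha^\ell P_\ell)},\qquad\text{so that }\delta_0=0 .
$$

For $\ell\in[L]$, take $F=\widetilde W_\ell\tilde h_{\ell-1}$ and $A=\alpha^{\ell-1}P_\ell$. Then $F(\mathbf 0)=\mathbf 0$ because $\phi(0)=0$, and

$$
F-A=\widetilde W_\ell\big(\tilde h_{\ell-1}-\alpha^{\ell-1}P_{\ell-1}\big)+\alpha^{\ell-1}\big(\widetilde W_\ell-W_\ell\big)P_{\ell-1}.
$$

Thus $\operatorname{Lip}(F-A)\le s\,\delta_{\ell-1}^2+rs^{\ell-1}$. By (5), $\|A\|_{2\to4}\le\eta s^{\ell-1}$. Lemma C.1 now gives

$$
\delta_\ell\le\sqrt s\,\delta_{\ell-1}+\sqrt{rs^{\ell-1}}+\sqrt{\beta\Lambda}\,\eta\,s^{\ell-1}.
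$$

Multiply by $s^{(L-\ell)/2}$ and sum over $\ell\in[L]$. Since $\sum_{j\ge0}s^{-j/2}\le2+\sqrt2\le2s$, we obtain

$$
\delta_L\le L\sqrt{rs^{L-1}}+2\sqrt{\beta\Lambda}\,\eta\,s^L,
\qquad\text{and so}\qquad
\delta_L^2\le L^2rs^L+8\beta\Lambda\,\eta^2s^{2L}.
$$

Finally, $\tilde f-M=G(\tilde h_L-\alpha^LP_L)+(\widetilde G-G)\tilde h_L$. Here $\|G\|\le3\sqrt m$ and $\operatorname{Lip}(\tilde h_L)\le s^L$, so

$$
\operatorname{Lip}(\tilde f-M)\le3\sqrt m\,\delta_L^2+Rs^L\le24\,\beta\Lambda\sqrt m\,\eta^2s^{2L}+(3L^2+1)\,s^LR .
$$

By Cauchy–Schwarz, $\sqrt m\,\eta^2\le125\,(1+w^2/\sqrt m)$. Together with $s^L\le e\,2^L$, this proves (6). $\square$

### B.3. Proof of Theorems 4.1 and 4.2

By Lemma B.1, it suffices to show that on $\mathcal E$, every $\tilde f\in\mathcal F(R)$ satisfies

$$
\operatorname{Lip}(\tilde f)\le C\,2^L(w+\sqrt k)+Ce\,4^L\beta\Lambda\,w+(3L+1)\,QR, \tag{7}
$$

provided that $R=0$ (Theorem 4.1) or $k\le m$ (Theorem 4.2). The first two terms add up to $K_{\rm init}$.

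**Case 1: $r\le1/L$ and $w+\sqrt k\le\sqrt m$.** Proposition 5.1 applies, and $1+w^2/\sqrt m\le1+w\le2w$. By (4) and (5), $\|M\|\le5e\,2^L(w+\sqrt k)$. Hence

$$
\operatorname{Lip}(\tilde f)\le5e\,2^L(w+\sqrt k)+6000\,e^2\,4^L\beta\Lambda\,w+(3L^2+1)\,e\,2^LR .
$$

This implies (7), because $3L^2+1\le(3L+1)2^L$ and $e\,4^L\le Q$.

**Case 2: $r\le1/L$ and $w+\sqrt k>\sqrt m$.** By (4), $\|G\|\le3(w+\sqrt k)$. So (2) gives $\operatorname{Lip}(\tilde f)\le e\,2^L\big(3(w+\sqrt k)+R\big)$, which implies (7).

**Case 3: $r>1/L$.** Here $R>0$, so $k\le m$ and $\|G\|\le3\sqrt m\le3LR$. Moreover, $(s+r)^L\le\max\{2s,2r\}^L\le Q$. So (2) gives $\operatorname{Lip}(\tilde f)\le(3L+1)QR$, which implies (7). $\square$

## C. Perturbation Analysis

**Lemma C.1.** *Let $\phi$ satisfy Assumption 3.1 and let $\alpha=\phi'(0)$. Let $A\in\mathbb R^{m\times d}$, and let $F:\mathbb R^d\to\mathbb R^m$ be continuously differentiable with $F(\mathbf 0)=\mathbf 0$. Then*

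$$
\sqrt{\operatorname{Lip}(\phi\circ F-\alpha A)}\le\sqrt{\operatorname{Lip}(F-A)}+\sqrt{\beta\Lambda}\;\|A\|_{2\to4}.
$$

*Proof.* Put $\varepsilon:=\operatorname{Lip}(F-A)$ and $q:=\|A\|_{2\to4}$. Fix $\mathbf x\in\mathcal B$, so that $\|F(\mathbf x)-A\mathbf x\|_2\le\Lambda\varepsilon$. For real $t,t'$, the difference $|\phi'(t)-\phi'(t')|$ is at most $2$ and at most $\beta|t-t'|$. It is therefore at most $\sqrt{2\beta|t-t'|}$. Consequently,

$$
\begin{aligned}
\|\phi'(F(\mathbf x))-\alpha\|_4
&\le\|\phi'(F(\mathbf x))-\phi'(A\mathbf x)\|_4+\|\phi'(A\mathbf x)-\alpha\|_4\\
&\le\sqrt{2\beta\,\|F(\mathbf x)-A\mathbf x\|_2}+\beta\|A\mathbf x\|_4
\ \le\ \sqrt{2\beta\Lambda\varepsilon}+\beta\Lambda q .
\end{aligned}
$$

The derivative of $\phi\circ F-\alpha A$ at $\mathbf x$ in a unit direction $\mathbf y$ equals

$$
\phi'(F(\mathbf x))\odot\big(J_F(\mathbf x)-A\big)\mathbf y+\big(\phi'(F(\mathbf x))-\alpha\big)\odot A\mathbf y .
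$$

Use $|\phi'|\le1$ on the first term and Hölder's inequality $\|\mathbf a\odot\mathbf b\|_2\le\|\mathbf a\|_4\|\mathbf b\|_4$ on the second. The Euclidean norm of the derivative is then at most

$$
\varepsilon+\sqrt{2\beta\Lambda\varepsilon}\;q+\beta\Lambda q^2\le\big(\sqrt\varepsilon+\sqrt{\beta\Lambda}\,q\big)^2. \qquad\square
$$

## D. A Technical Lemma

**Lemma D.1.** *Let $\Gamma\in\mathbb R^{n\times n'}$ have independent $\mathcal N(0,1)$ entries, and let $P\in\mathbb R^{n'\times d}$ be independent of $\Gamma$. For $p\in\{2,4\}$ and $v\ge0$, with probability at least $1-\frac12e^{-v^2}$,*

$$
\|\Gamma P\|_{2\to p}\le5\big(n^{1/p}+\sqrt d+v\big)\|P\| .
$$

*Proof.* Condition on $P$, and let $\mathcal S$ be the set from Fact A.3. Approximating a maximizing unit vector by a point of $\mathcal S$ gives

$$
\|\Gamma P\|_{2\to p}\le\max_{\mathbf y\in\mathcal S}\|\Gamma P\mathbf y\|_p+\tfrac12\|\Gamma P\|_{2\to p}.
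$$

Each vector $\Gamma P\mathbf y$ has the law of $\|P\mathbf y\|_2\,\mathbf g$ with $\mathbf g\sim\mathcal N(0,I_n)$. The function $\|\cdot\|_p$ is $1$-Lipschitz for the Euclidean norm. By Jensen's inequality, $\mathbb E\|\mathbf g\|_p\le(3n)^{1/p}\le2n^{1/p}$.

Take $t=\frac52(\sqrt d+v)$, so that $t^2/2\ge3(d+v^2)$. By Fact A.2 and a union bound over $\mathcal S$,

$$
\|\Gamma P\|_{2\to p}\le2\big(2n^{1/p}+t\big)\|P\|\le5\big(n^{1/p}+\sqrt d+v\big)\|P\|,
$$

except with probability at most $5^de^{-3(d+v^2)}\le\frac12e^{-v^2}$. $\square$
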